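# Efficient Estimation in Low-Leverage Linear Models of Arbitrary Dimension with Stable and Other Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimation in linear models with $\alpha$-stable errors is well understood when the number of regressors is fixed. We treat fixed designs of arbitrary dimension. The errors are i.i.d. with a known non-Gaussian density, possibly skewed, that has finite Fisher information, a finite absolute moment of some order $r>0$, and a characteristic function vanishing on no interval. The largest leverage is below a constant depending only on $r$. We prove that the Pitman estimator of a contrast asymptotically attains the Cramér–Rao bound if and only if the mean leverage of that contrast tends to zero. It is then asymptotically normal. In particular, Huber's condition of vanishing maximal leverage is necessary and sufficient for efficient equivariant estimation of all contrasts, with no further condition on the dimension. For stable errors in a model with intercept, the same limit law is reached for slope contrasts without knowing the tail index, skewness or scale, provided that these lie in a known compact subset of the interior of the parameter space.

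## 1. Introduction.

When errors have finite variance, least squares comes with two guarantees that hold for any number of regressors. Its covariance matrix is proportional to $(X'X)^{-1}$, and all its contrasts are asymptotically normal as soon as the largest leverage $h$ tends to zero (Huber 1973). Both guarantees are lost under non-Gaussian stable errors.

Hallin, Swan, Verdebout and Veredas (2013) recover root-$n$ asymptotic normality, for a fixed number $K$ of regressors, through a rank-based one-step improvement of the least absolute deviation (LAD) estimator. Their estimators are efficient at a prespecified stable density, and their simulations pay particular attention to increasing $K$. This raises a basic question. Under stable errors, which contrasts of which designs can be estimated efficiently at all, and must the stable parameters be known for this?

### 1.1. Many regressors and heavy tails.

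We first review what the available methods provide.

(a) *Fixed dimension.* LAD estimators (Bassett and Koenker 1978) and the R-estimators above are root-$n$ consistent under stable errors. Likelihood theory for the stable parameters is due to DuMouchel (1973) and Matsui (2021). Kawamo and Masuda (2024) estimate those parameters at rate root-$n$ from regression residuals.

(b) *M-estimators in growing dimension.* The classical theorems tie leverage to the size of the problem. Huber (1973) requires $hK^2\to0$, Yohai and Maronna (1979) require $hK^{3/2}\to0$, and the expansion of Mammen (1989) requires $hn^{1/3}(\log n)^{2/3}\to0$. Portnoy (1985) uses design conditions modelled on random regressors. When $K$ is proportional to $n$, an additional variance term appears for Gaussian designs (Donoho and Montanari 2016). The fixed-design theory of Lei, Bickel and El Karoui (2018) in that regime assumes sub-Gaussian errors.

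(c) *Nonasymptotic bounds.* D'Orsi, Novikov and Steurer (2021) bound prediction error under very weak noise assumptions, for well-spread designs. Tajdini, Lee, Scarlett and Jamieson (2026) find optimal rates for random designs and conditionally centered errors of infinite variance. These results concern a norm of the whole error vector, not the efficiency of individual contrasts.

(d) *Pitman estimators.* In the location model, the estimator of Pitman (1939) asymptotically attains the Cramér–Rao bound under finite Fisher information and a moment of any positive order (Stone 1974; Ibragimov and Has'minskii 1981). This suggests that a small moment should also suffice in regression, but the arguments are not uniform in $K$.

### 1.2. Efficiency without a restriction on the dimension.

We show that the result in (d) has a dimension-free version, under a mild condition on the characteristic function. Among designs whose leverages are below a fixed constant, a contrast can be estimated efficiently exactly when its mean leverage tends to zero (Proposition 2.2). The number of regressors may be proportional to $n$. Symmetry is not assumed, and every non-Gaussian stable law is covered. We then show that the stable parameters need not be specified, within a compact interior set (Proposition 3.1).

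As in Hallin et al. (2013), the argument needs a preliminary estimator and a one-step improvement. The main difficulty is that the usual one-step remainder is a sum of $n$ products of dependent terms. We replace these by products of a different kind, which preserve equivariance and satisfy a dimension-free inequality. Iterating the resulting step also produces the preliminary estimator.

Several ingredients are borrowed. The products are modelled on Wick products (Holden et al. 1996) and are measured through the anchored decomposition (Kuo et al. 2010). Writing a remainder as a product of two errors is the idea behind doubly robust estimation, and the functional equation in the efficiency proof is in the spirit of Kotlarski (1967). Section 3 uses characteristic function moments, as in Press (1972), and Le Cam's discretization device.

## 2. Efficient estimation of regression coefficients.

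### 2.1. Equivariant estimation in linear models.

Consider the model
$$Y=X\beta+\varepsilon ,$$
where $X$ is a nonrandom $n\times K$ matrix of rank $K$ and the $\varepsilon_i$ are i.i.d. with law $f$. Let $V$ be the column space of $X$ and $H$ the orthogonal projection onto $V$. The leverages are $h_i:=H_{ii}$, and $h:=\max_i h_i$.

A contrast $c'\beta$ normalized by $c'(X'X)^{-1}c=1$ equals $w'X\beta$, where $w:=X(X'X)^{-1}c$ is a unit vector of $V$. Its *mean leverage* is
$$h(w):=\sum_{i=1}^n w_i^2h_i\le h .$$

Call a function $T$ on $\mathbb R^n$ *$w$-equivariant* if $T(x+\mu)=T(x)+w'\mu$ for all $x\in\mathbb R^n$ and $\mu\in V$, and *invariant* if this holds with $w=0$. The estimation error of a $w$-equivariant $T$ is $T(\varepsilon)$, whatever $\beta$ is.

Write $\Pi$ for conditional expectation given the residuals $\varepsilon-H\varepsilon$. If some $w$-equivariant $T$ is square integrable, then $T_w:=T-\Pi T$ is the *Pitman estimator*. It is unbiased, orthogonal to all square integrable invariants, and has the smallest mean square error among equivariant estimators. It is linear in $w$, so $T_w=w'X\hat\beta$ for a single estimator $\hat\beta$. When $f$ is a density,
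$$T_w(Y)=\int_V w'\mu\prod_i f(Y_i-\mu_i)\,d\mu\Big/\int_V\prod_i f(Y_i-\mu_i)\,d\mu .$$

We use the following assumptions.

**Assumption (A).** $\mathrm E|\varepsilon_1|^r<\infty$ for some $r\in(0,1/2]$.

**Assumption (B1).** $f$ is an absolutely continuous density, with score $\varphi:=-f'/f$ and Fisher information $\mathcal I:=\int\varphi^2f<\infty$.

**Assumption (B2).** The characteristic function of $f$ does not vanish identically on any interval.

Assumption (B2) holds for infinitely divisible laws, for normal scale mixtures, and for laws with exponential tails. All stable laws satisfy the three assumptions; for (B1), see Proposition 2.1 of Hallin et al. (2013). Under (B1), the central sequence in direction $\mu\in V$ is $\Delta_\mu:=\sum_i\mu_i\varphi(\varepsilon_i)$.

### 2.2. A one-step construction.

Suppose that $T_i$ is an equivariant estimator of the $i$th fitted value, and that $Z_i$ is an invariant weight, close to one when the $i$th error looks ordinary and to zero when it looks extreme. A natural one-step estimator is $\sum_iw_i[T_i+(Y_i-T_i)Z_i]$. Its error contains $\sum_iw_iT_i(\varepsilon)(1-Z_i)$, and bounding this sum term by term loses a factor of up to $\sqrt n$.

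We instead compute $T_i$ and $Z_i$ for an auxiliary error law $g$, more dispersed than $f$. Each is smoothed separately, by
$$\tilde U(x):=\mathrm E\,U(x+\eta),\qquad \eta\sim g^{\otimes n}.$$
For a suitable integer $d$ we then form
$$F(x):=\sum_{i=1}^n w_i\Big[\tilde T_i(x)+\big(x_i-\tilde T_i(x)\big)\tilde Z_i(x)^d\Big],\tag{1}$$
and finally deconvolve $F$ by $f$. Each of these operations preserves equivariance.

Let $v(f)$ be the largest variance of $T_w$ over unit vectors $w\in V$. The construction gives an inequality of the form $v(f)\le C_f+Ch\,v(g)$. Applying it along a sequence of increasingly dispersed laws yields the preliminary bound. All proofs are in the Appendix.

**Proposition 2.1.** *For every $r\in(0,1/2]$ there are constants $h_0(r)>0$ and $C(r)$ such that, for every law satisfying (A) and every design with $h\le h_0(r)$,*
$$v(f)\le C(r)\,(\mathrm E|\varepsilon_1|^r)^{2/r}.$$

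A further step, followed by an invariant correction, gives the main result.

**Proposition 2.2.** *Let (A), (B1) and (B2) hold.*

*(i) There is a nondecreasing function $\rho$, depending only on $f$ and $r$, with $\rho(t)\to0$ as $t\to0$, such that for every design with $h\le h_0(r/2)$ and every unit vector $w\in V$,*
$$\operatorname{Var}T_w-\mathcal I^{-1}=\mathrm E\big(T_w(\varepsilon)-\mathcal I^{-1}\Delta_w\big)^2\le\rho(h(w)).$$
*Along any sequence of such designs and contrasts with $h(w)\to0$, the error $T_w(Y)-w'X\beta$ is asymptotically $\mathcal N(0,\mathcal I^{-1})$.*

*(ii) If $f$ is not Gaussian, there is $c_f>0$ such that, for every design, every unit vector $w\in V$ and every $w$-equivariant $T$,*
$$\mathrm E\,T(\varepsilon)^2\ge\mathcal I^{-1}+c_f\,h(w).$$

Part (i) implies that, for $h\le h_0(r/2)$,
$$\mathcal I^{-1}(X'X)^{-1}\preceq\operatorname{Cov}\hat\beta\preceq\big(\mathcal I^{-1}+\rho(h)\big)(X'X)^{-1}.$$
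Conversely, the normalized column of $H$ with largest diagonal entry has $h(w)\ge h^2$. Thus, for non-Gaussian $f$ satisfying the assumptions and for an arbitrary sequence of designs, *equivariant estimators attain the Cramér–Rao bound for all contrasts if and only if $h\to0$.*

For unimodal densities, Assumption (A) is necessary even when $K=1$.

**Proposition 2.3.** *Let $f$ be a unimodal density. If, for some $n$, the location model has an equivariant estimator with finite variance, then (A) holds. For stable $f$ with $\alpha<2$, such an estimator can exist only if $h=1/n<\alpha/2$.*

In particular, the leverage threshold must depend on the tails.

## 3. Unspecified stable errors.

Now let the errors be stable, with unknown location and unknown $\theta=(\alpha,b,\gamma)$, where $\alpha$ is the tail index, $b$ the skewness and $\gamma$ the scale.

**Assumption (C).** The vector $\mathbf 1:=(1,\dots,1)'$ belongs to $V$, and $\theta$ belongs to a known compact set $\Theta_0\subset(0,2)\times(-1,1)\times(0,\infty)$.

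Slope contrasts are those with $w'\mathbf 1=0$. Their Pitman estimators do not depend on the location of $f$.

With many regressors, the distribution of fitted residuals can differ from that of the errors by much more than $n^{-1/2}$. We therefore estimate $\theta$ from invariant statistics built in the same way as (1). These are reliable only near the parameter value used to deconvolve them. Stability resolves this circularity. The errors of $2^{-j}Y$ are stable with Lévy measure $2^{-\alpha j}$ times the original one, which is essentially zero, hence known, for large $j$. Starting there, we decrease $j$ one unit at a time and correct the estimate at each stage.

**Proposition 3.1.** *Let (C) hold. There are a constant $h_1>0$, depending only on $\Theta_0$, and an invariant estimator $\hat\theta$ with the following properties along any sequence of designs with $n\to\infty$ and $h\le h_1$.*

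*(i) $\sqrt n(\hat\theta-\theta)=O_{\rm P}(1)$.*

*(ii) Let $\hat T_w$ be the Pitman estimator computed at $\hat\theta$. For any unit vectors $w\in V$ with $w'\mathbf 1=0$ and $h(w)\to0$,*
$$\hat T_w(Y)-w'X\beta=\mathcal I(\theta)^{-1}\Delta_w+o_{\rm P}(1),$$
*and $\mathcal I(\hat\theta)^{1/2}(\hat T_w(Y)-w'X\beta)$ is asymptotically standard normal.*

The Wald intervals of the fixed-$K$ theory, centered at $\hat T_w$, are therefore asymptotically valid for these contrasts.

## 4. Conclusion.

For the error laws considered here, infinite variance does not make efficient estimation depend on the number of regressors. Once the leverages are below a fixed threshold, the mean leverage of a contrast decides whether its Cramér–Rao bound can be attained. Under (C), ignorance of the stable parameters has no first-order cost for such slope contrasts.

These results determine what is statistically possible. The estimators involve high-dimensional integrals, and we make no claim about their computational cost. The thresholds obtained from the proofs are small and have not been optimized. We also do not prove adaptation to a completely unspecified density.

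## 5. Appendix.

We write $\hat m(\xi):=\int e^{i\xi t}m(dt)$, $L(t):=\log(1+|t|)$, and $\mathbf e_i$ for the coordinate vectors. Unless stated otherwise, constants do not depend on $n$, $X$ or $w$.

For a compact symmetric set $\Sigma\subset\mathbb R$ containing $0$, let $\mathcal B(\Sigma)$ be the class of continuous functions of polynomial growth whose distributional Fourier transform is supported in $\Sigma^n$. This class is stable under freezing coordinates, and $\mathcal B(\Sigma)\mathcal B(\Sigma')\subset\mathcal B(\Sigma+\Sigma')$. Its members are unchanged by convolution, in any variable, with a Schwartz function whose transform equals one near $\Sigma$. We write $l\Sigma$ for the $l$-fold sumset.

For $S\subset\{1,\dots,n\}$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero, and put
$$F_S(x):=\sum_{J\subset S}(-1)^{|S\setminus J|}F(x_J).$$
Then $F=\sum_SF_S$, and $F_S$ vanishes when $x_i=0$ for some $i\in S$. For a finite measure $\omega$ on $\mathbb R$, define
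$$\|F\|_\omega^2:=\sum_S\int|F_S|^2\,d\omega^{\otimes S}.$$

Let $\nu\neq0$ be a finite measure and $p$ a Schwartz probability density with $\hat p$ supported in $\Sigma$. The *auxiliary law* $g=g(\nu,p)$ is that of a sum of four independent variables:

- a compound Poisson variable with Lévy measure $\nu$;
- a sum of $N$ independent draws from $\nu/\nu(\mathbb R)$, where $\mathrm P(N=l)=2^{-l-1}$ for $l\ge0$;
- a variable with density $\frac12(1+|t|)^{-2}$;
- a variable with density $p$.

Whenever $g$ is in use, $\Pi$, $\|\cdot\|_2$ and $\tilde U$ refer to $\eta\sim g^{\otimes n}$. Conditional expectations are taken to be everywhere defined invariant functions that respect the bounds of the original function. We write $\eta^*$ for a conditionally independent copy of $\eta$ given $\eta-H\eta$.

Let $T_i:=T_{H\mathbf e_i}$ under $g$, so that $\|T_i\|_2^2\le h_iv(g)$. Since $\eta-\eta^*\in V$, we have $\eta_i-\eta_i^*=T_i(\eta)-T_i(\eta^*)$. Hence
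$$\mathrm E(\eta_i-\eta_i^*)^2\le2h_i\,v(g).\tag{2}$$

**Lemma 5.1 (smoothing).** *(i) $g(y-t)\le(1+|t|)^2g(y)$, $\ g*\nu\le2\nu(\mathbb R)g$, and $\hat g$ has the same zeros as $\hat p$.*

*(ii) If $\|U\|_2<\infty$, then $\tilde U\in\mathcal B(\Sigma)$ and $\|\tilde U\|_\nu\le\|U\|_2$.*

**Proof.** The two inequalities in (i) are inherited from the third and second summands, respectively. The first three summands have zero-free characteristic functions, the third being a mixture of Laplace variables.

By (i), $|\tilde U(x)|\le\|U\|_2\prod_i(1+|x_i|)$. By approximation and Fatou's lemma, it suffices to prove (ii) for finite sums of products of bounded functions of one variable. Membership in $\mathcal B(\Sigma)$ is then clear.

Let $n=1$ and $G\in L^2(\nu)$. The sum of $G$ over the jumps of the Poisson summand has variance $\int G^2d\nu$. By the Mecke formula, its covariance with $U(\eta)$ is $\int G(t)(\tilde U(t)-\tilde U(0))\,\nu(dt)$. Cauchy–Schwarz gives $\int|\tilde U-\tilde U(0)|^2d\nu\le\operatorname{Var}U$. Thus $U\mapsto(\tilde U(0),\tilde U-\tilde U(0))$ is a contraction from $L^2(g)$ to $\mathbb R\oplus L^2(\nu)$. Its $n$th tensor power is a contraction too, which is the claim. $\square$

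Call $k\in L^1(\mathbb R)$ a *$\Sigma$-inverse* of $f$ if $f*k$ is a Schwartz function whose transform equals one near $\Sigma$. Then $\int k=1$. Define
$$\mathcal DF(x):=\int F(x+t)\prod_ik(t_i)\,dt .$$
If $F$ is $w$-equivariant, the set where this integral converges absolutely is invariant under $V$. We set $\mathcal DF(x)=w'x$ outside that set, so that $\mathcal DF$ is $w$-equivariant.

**Lemma 5.2 (deconvolution).** *If $F\in\mathcal B(\Sigma)$ and $\omega\ge\|k\|_1\,f*|k|$, then $\mathrm E|\mathcal DF(\varepsilon)|^2\le\|F\|_\omega^2$.*

**Proof.** Assume the right side is finite. By Cauchy–Schwarz, the integrals $\mathcal DF_S(\varepsilon)$ converge absolutely almost surely, and $\mathrm E|\mathcal DF_S(\varepsilon)|^2\le\int|F_S|^2d\omega^{\otimes S}$. For $i\in S$, averaging over $\varepsilon_i$ integrates $F_S$ against $f*k$ in its $i$th variable. This returns its value at $x_i=0$, which is zero. The variables $\mathcal DF_S(\varepsilon)$ are therefore orthogonal. $\square$

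The next lemma removes the dependence on the dimension.

**Lemma 5.3 (products).** *(i) Let $2\omega\le\nu$. Let the $B_i$ be finitely many bounded functions on $\mathbb R^n$ such that, for all vectors $u$ and $x$,*
$$\mathrm E\Big|\sum_iu_iB_i(x+\eta)\Big|^2\le A|u|^2\prod_j\lambda(x_j),$$
*where $\lambda\ge1$ and $\lambda(0)=1$. Then, for any functions $F_i$,*
$$\Big\|\sum_iF_i\tilde B_i\Big\|_\omega^2\le A\sum_i\|F_i\|_{2\lambda\omega}^2 .$$
*In particular, for a single bounded $B$,*
$$\|F\tilde B\|_\omega\le\sup|B|\;\|F\|_{2\omega}.\tag{3}$$

*(ii) Let $B$ be a bounded real function on $\mathbb R$ with $\mathrm Ee^{tB(\eta_1)}\le e^{st^2/2}$ for all $t$. Then both $B_i=B(\eta_i)$ and $B_i=\Pi B(\eta_i)$ satisfy*
$$\mathrm E\Big|\sum_iu_iB_i(x+\eta)\Big|^2\le2s|u|^2\Big(1+4\sum_jL(x_j)\Big).$$

**Proof.** (i) Iterating the identity $F(t)G(t)-F(0)G(0)=(F(t)-F(0))G(t)+F(0)(G(t)-G(0))$ gives
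$$(FG)_S(x)=\sum_{J\subset S}F_J(x)\,\big(G(x_J+\cdot)\big)_{S\setminus J}(x).$$
For fixed $J$ and $x_J$, put $U^{J,x}(y):=\sum_i(F_i)_J(x)B_i(x_J+y)$. Apply Cauchy–Schwarz to the $2^{|S|}$ terms above, and then sum over $S\supset J$:
$$\Big\|\sum_iF_i\tilde B_i\Big\|_\omega^2\le\sum_J\int\big\|\tilde U^{J,x}\big\|_{2\omega}^2\,(2\omega)^{\otimes J}(dx).$$
By Lemma 5.1(ii), the integrand is at most
$$\|U^{J,x}\|_2^2\le A\prod_{j\in J}\lambda(x_j)\sum_i|(F_i)_J(x)|^2.$$
This proves (i).

(ii) We may take $u$ real with $|u|=1$. Put $W:=\sum_iu_iB_i$. Independence, together with the conditional Jensen inequality in the second case, gives $\mathrm Ee^{tW(\eta)}\le e^{st^2/2}$. Integrating over a Gaussian $t$ yields $\mathrm Ee^{W(\eta)^2/4s}\le\sqrt2$. By Lemma 5.1(i),
$$\mathrm Ee^{W(x+\eta)^2/4s}\le\sqrt2\prod_j(1+|x_j|)^2 .$$
Take logarithms and use Jensen's inequality. $\square$

We now analyze (1). Fix a finite measure $\omega\ne0$, an integer $d\ge1$ and $\ell\ge32$. Put
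$$\lambda:=1+128L/\ell,\qquad\nu:=2^d\lambda\omega,\qquad g:=g(\nu,p),\qquad q(t):=\mathrm P(|\eta_1|>|t|/2).\tag{4}$$
Assume that $\nu(\mathbb R)$ and $v(g)$ are finite, and let $\Lambda$ satisfy
$$\mathrm P(|\eta_1|>\Lambda)\le e^{-\ell},\qquad\sup_t|t|\,q(t)^d\le\Lambda.\tag{5}$$
Define $z:=1_{[-\Lambda,\Lambda]}/\mathrm P(|\eta_1|\le\Lambda)$, $\ Z_i:=\Pi z(\eta_i)$, and $\psi(t):=t\,\tilde z(t)^d$. We have $0\le z\le2$, and $\tilde z(t)\le2q(t)$ for $|t|>2\Lambda$. Thus $|\psi|\le2^{d+1}\Lambda$.

**Lemma 5.4 (one step).** *For a unit vector $w$, the function $F$ in (1) is $w$-equivariant and belongs to $\mathcal B((d+1)\Sigma)$. For every $M\ge4\Lambda$,*
$$\Big\|F-\sum_iw_i\psi(x_i)\Big\|_\omega^2\le C_d\,(1+\nu(\mathbb R))\Big\{h(w)v(g)+M^2\sum_iw_i^2\|Z_i-z(\eta_i)\|_2^2+\Lambda^2\omega(|t|>M)\Big\}.$$

**Proof.** The functions $x_i-\tilde T_i$ and $\tilde Z_i$ are invariant, which gives equivariance. Lemma 5.1(ii) gives membership. Write $F-\sum_iw_i\psi(x_i)=R_1+R_2$, where
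$$R_1:=\sum_iw_i\tilde T_i\,(1+\tilde Z_i+\dots+\tilde Z_i^{d-1})(1-\tilde Z_i),\qquad R_2:=\sum_iw_ix_i\big(\tilde Z_i^d-\tilde z(x_i)^d\big).$$

*The term $R_1$.* A centered Bernoulli variable with parameter at most $e^{-\ell}$ has moment generating function at most $e^{2t^2/\ell}$. For $|t|\le\ell/2$ this follows from the bound $\exp(e^{-\ell}t^2e^{|t|}/2)$, and otherwise from the bound $e^{|t|}$. (The sharp constant is due to Kearns and Saul 1998.)

Lemma 5.3(ii) therefore applies to $1-Z_i$ with $s=16/\ell$. It verifies the hypothesis of Lemma 5.3(i) with $A=1$ and $\lambda$ as in (4). Apply Lemma 5.3(i), then (3) up to $d-1$ times, and then Lemma 5.1(ii):
$$\|R_1\|_\omega^2\le4^d\sum_iw_i^2\|\tilde T_i\|_\nu^2\le4^dh(w)v(g).$$

*The term $R_2$.* Its $i$th summand contributes only to sets $S$ containing $i$. Since $|S|\le2^{|S|-1}$,
$$\|R_2\|_\omega^2\le\sum_iw_i^2\int t^2N_i(t)^2\,\omega(dt),\qquad N_i(t):=\big\|\tilde Z_i(t,\cdot)^d-\tilde z(t)^d\big\|_{2\omega}.$$
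Here $x_i=t$ is frozen, and the norm is taken in the other variables.

For $|t|\le M$, factor the difference of powers. By (3) and Lemma 5.1(ii),
$$N_i(t)\le C_d\|Z_i(\eta+t\mathbf e_i)-z(\eta_i+t)\|_2.$$
Since $g*\omega\le2\nu(\mathbb R)g$, this range contributes at most $C_d\nu(\mathbb R)M^2\|Z_i-z(\eta_i)\|_2^2$ to the integral.

For $|t|>M$, write $\tilde Z_i(t,\cdot)=\tilde U_1+\tilde U_2$, where
$$U_1(y):=\mathrm E\big[Z_i(t+\eta_i,y);\,|\eta_i|\le|t|/2\big],\qquad y\in\mathbb R^{n-1},$$
and $0\le U_2\le2q(t)$. Factoring $(\tilde U_1+\tilde U_2)^d-\tilde U_2^d$ in the same way gives $N_i(t)\le C_d(\|U_1\|_2+q(t)^d)$. By (5), the term $q(t)^d$ contributes at most $C_d\Lambda^2\omega(|t|>M)$.

On the event defining $U_1$, we have $|t+\eta_i|\ge|t|/2>2\Lambda$. Hence
$$\int_{|t|>M}t^2\|U_1\|_2^2\,\omega(dt)\le8\nu(\mathbb R)\,\mathrm E\big[\eta_i^2Z_i^2;\,|\eta_i|>2\Lambda\big].$$
The last expectation is at most
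$$4\,\mathrm E\big[\eta_i^2;\,|\eta_i|>2\Lambda,\ |\eta_i^*|\le\Lambda\big]\le16\,\mathrm E(\eta_i-\eta_i^*)^2,$$
and (2) completes the proof. $\square$

From now on, $p_0$ is a fixed Schwartz probability density whose transform is nonnegative and supported in $[-1,1]$. Also, $\kappa$ is a fixed even Schwartz function with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$, and $\kappa_\tau(t):=\kappa(t/\tau)/\tau$.

**Proof of Proposition 2.1.** By scaling, assume $\mathrm E|\varepsilon_1|^r\le1$. Put $a:=r/2$ and $d:=\lceil1/a\rceil$. Constants in this proof depend only on $r$.

*Moment weights.* Each use of (4) multiplies the tails by a logarithm. To absorb these factors, define for $j\ge1$
$$\Phi_j(t):=\int_0^1(1+|t|)^{a+as}\,j(1-s)^{j-1}\,ds .$$
These functions are subadditive and increasing in $|t|$. They satisfy $\Phi_j(ct)\le\max(1,|c|)\Phi_j(t)$ and
$$(1+|t|)^a\le\Phi_{j+1}(t)\le\Phi_j(t)\le(1+|t|)^r.$$
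Integration by parts in $s$ gives $aL\Phi_{j+1}/(j+1)\le\Phi_j$. Consequently,
$$\lambda_j\Phi_{j+1}\le2\Phi_j,\qquad\text{where }\lambda_j:=1+aL/(j+1).\tag{6}$$

We construct laws $f_1=f,f_2,\dots$, and write $m_j:=\int\Phi_j\,df_j$. Note that $1\le m_1\le2$.

*An inverse of $f_j$.* For a small absolute constant $c_0$, define $\tau>0$ by $\Phi_j(\tau)=m_j/c_0$. Then $\min(1,|t|/\tau)\le\Phi_j(t)/\Phi_j(\tau)$. The function $\zeta:=\kappa_\tau-\kappa_\tau*f_j$ thus satisfies
$$\|\zeta\|_1\le C\int\min(1,|t|/\tau)\,f_j(dt)\le Cc_0\le1/2,\qquad\int\Phi_j|\zeta|\le Cm_j .$$
Put $k:=\kappa_{2\tau}*\sum_{l\ge0}\zeta^{*l}$. On the support of $\hat\kappa_{2\tau}$ we have $1-\hat\zeta=\hat f_j$, so $f_j*k=\kappa_{2\tau}$. Hence $k$ is a $[-1/(4\tau),1/(4\tau)]$-inverse of $f_j$.

Subadditivity gives $\int\Phi_j|\zeta^{*l}|\le l2^{1-l}\int\Phi_j|\zeta|$ for $l\ge1$. The measure $\omega_j:=\|k\|_1f_j*|k|$ therefore satisfies
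$$1\le\omega_j(\mathbb R)\le C,\qquad\int\Phi_j\,d\omega_j\le Cm_j .$$

*The next law.* Use (4) with $\omega=\omega_j$ and $\ell=\ell_j:=128(j+1)/a$, so that $\nu_j=2^d\lambda_j\omega_j$. Take $p(t)=\sigma p_0(\sigma t)$ with $1/\sigma=4(d+1)\tau$, and set $f_{j+1}:=g(\nu_j,p)$.

By (6), $\int\Phi_{j+1}d\nu_j\le Cm_j$. Subadditivity, applied to the four summands of $f_{j+1}$, gives $m_{j+1}\le Cm_j$. Thus $m_j\le C^j$. Jensen's inequality then gives
$$\int aL\,d\omega_j\le C\log(Cm_j)\le Cj,$$
so that $\nu_j(\mathbb R)\le C$ uniformly in $j$.

By Markov's inequality, (5) holds with $\Lambda_j:=2(m_{j+1}e^{\ell_j})^{1/a}\le C^j$. Lemma 5.4 with $M=4\Lambda_j$, followed by Lemma 5.2, now gives
$$v(f_j)\le C_1^{\,j}+C_1h\,v(f_{j+1}).\tag{7}$$

*A crude terminal bound.* Let $s:=\lceil3/a\rceil$ and assume $4sh\le1$. Consider the least trimmed squares fit (Rousseeuw 1984) that discards $s$ observations, with ties broken by a fixed ordering of subsets. It is equivariant.

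Let $\mu\in V$ be its error, and let $Q$ be the $(s+1)$th largest absolute value of the $n$ noise variables. The minimized sum of squares is at most $nQ^2$. Outside a set of $2s$ coordinates, the squared norm of $\mu$ is therefore at most $4nQ^2$. Since $\mu_i^2\le h|\mu|^2$, it follows that $|\mu|^2\le8nQ^2$.

Under $f_j$, we have $\mathrm P(Q>t)\le(nm_jt^{-a})^s$. Hence $v(f_j)\le24n(nm_j)^{2/a}\le C_nC_1^{\,j}$, after enlarging $C_1$. Only $C_n$ depends on $n$.

Finally, assume also $h\le1/(2C_1^2)$ and iterate (7). For every $j$,
$$v(f)\le2C_1+2^{-j}C_nC_1 .$$
Let $j\to\infty$. $\square$

**Lemma 5.5 (invariant corrections).** *Let $\omega\neq0$ be a finite measure with finite $r$th moment, and let $u(t):=(e^{i\xi t}-1)(e^{i\xi't}-1)$. Let $\Sigma$ be the closed $\sigma$-neighborhood of $\{0,\pm\xi,\pm\xi'\}$, with $\sigma>0$. If $h\le h_0(r/2)$, then for every unit vector $w$ there is an invariant $F\in\mathcal B(2\Sigma)$ with*
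$$\Big\|F-\sum_iw_iu(x_i)\Big\|_\omega^2\le C\,h(w).$$

**Proof.** Take $p(t)\propto p_0(\sigma t)(2+\cos\xi t+\cos\xi't)$, $\lambda=1+4L$ and $g=g(2\lambda\omega,p)$. This law has a finite moment of order $r/2$, so $v(g)\le C$ by Proposition 2.1. Moreover, $\hat g$ is nonzero at $\xi$ and $\xi'$.

Put $U_i:=e^{i\xi\eta_i}/\hat g(\xi)-1$ and $P_i:=\Pi U_i$. Define $U_i'$ and $P_i'$ likewise with $\xi'$. Then $\tilde U_i\tilde U_i'=u(x_i)$, and (2) gives
$$\|U_i-P_i\|_2^2+\|U_i'-P_i'\|_2^2\le Ch_i.$$
The function $F:=\sum_iw_i\tilde P_i\tilde P_i'$ is invariant, and
$$\sum_iw_iu(x_i)-F=\sum_iw_i(\tilde U_i-\tilde P_i)\tilde U_i'+\sum_iw_i(\tilde U_i'-\tilde P_i')\tilde P_i .$$
The real and imaginary parts of $U_i$ and $U_i'$ are bounded and centered, so Hoeffding's lemma makes Lemma 5.3(ii) applicable. Apply Lemma 5.3(i) to each sum, and then Lemma 5.1(ii). $\square$

**Proof of Proposition 2.2.** Let $T$ be $w$-equivariant and square integrable. Let $\mu\in V$, and let $G$ be bounded with a bounded continuous derivative. Integration by parts along lines parallel to $\mu$, on which $T$ is affine, gives
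$$\mathrm E\big[T(\varepsilon)\big(G(\varepsilon_i)\Delta_\mu-\mu_iG'(\varepsilon_i)\big)\big]=w'\mu\;\mathrm EG(\varepsilon_1).\tag{8}$$
There are no boundary terms, because $T(x)G(x_i)\prod_jf(x_j)$ and its derivative along $\mu$ are integrable. Taking $G=1$ and $\mu=w$ gives $\mathrm E[T\Delta_w]=1$. Therefore
$$\mathrm ET^2-\mathcal I^{-1}=\mathrm E(T-\mathcal I^{-1}\Delta_w)^2.\tag{9}$$

(i) Below, $o(1)$ denotes a term tending to zero in $L^2$ as $h(w)\to0$, uniformly over designs with $h\le h_0(r/2)$.

*Inverses.* If $\hat f$ has no zero in $\Sigma$, then $f$ has a $\Sigma$-inverse with finite $r$th absolute moment. This is Wiener's lemma with a weight, and we recall the argument.

For $\hat f(\xi_0)\ne0$, put $\kappa^0(t):=e^{-i\xi_0t}\kappa_\tau(t)$ and $\zeta:=\kappa^0-\kappa^0*f/\hat f(\xi_0)$. For large $\tau$ we have $\|\zeta\|_1\le1/2$. As in the previous proof, $\hat f(\xi_0)^{-1}\sum_l\zeta^{*l}$ has finite $r$th moment and has transform $1/\hat f$ near $\xi_0$. A smooth partition of unity combines finitely many of these local inverses.

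We may thus use Lemma 5.2 with a measure $\omega$ of finite $r$th moment. Any larger measure with finite $r$th moment serves equally well.

*An asymptotically linear estimator.* Take $d=\lceil2/r\rceil$ and $\ell=32$. Choose $p$ so that $\hat f$ has no zero in $(d+1)\Sigma$, and choose $\omega$ as above for that set. The law $g$ in (4) has a finite moment of order $r/2$. Hence some $\Lambda$ satisfies (5), and $v(g)\le C$.

By (2), for every $s>0$,
$$\|Z_i-z(\eta_i)\|_2^2=\tfrac12\mathrm E\big(z(\eta_i)-z(\eta_i^*)\big)^2\le2\,\mathrm P\big(\big||\eta_1|-\Lambda\big|\le s\big)+4h_iv(g)/s^2 .$$
In Lemma 5.4, choose first $M$ large, then $s$ small, and then $h(w)$ small. Lemma 5.2 yields a $w$-equivariant estimator
$$T^0=\sum_iw_i\chi_0(\varepsilon_i)+o(1),$$
where $\chi_0:=\mathcal D\psi$ is bounded, centered and independent of the design. Applying $\mathrm E[T^0\Delta_w]=1$ along a sequence of location models shows that $\mathrm E[\chi_0\varphi]=1$. So $\chi_0-\varphi/\mathcal I$ is orthogonal to $1$ and $\varphi$ in $L^2(f)$.

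*Correcting the influence function.* By (B2), the open set $O:=\{\hat f\ne0\}$ is dense. Call $(\xi,\xi')$ admissible if $l\xi+l'\xi'\in O$ for all integers with $|l|+|l'|\le2$. Admissible pairs are dense in $\mathbb R^2$.

For such a pair, Lemma 5.5 with small $\sigma$ and Lemma 5.2 give an invariant statistic equal to $\sum_iw_i\,\mathcal Du(\varepsilon_i)+o(1)$. Here
$$\mathcal Du=e_{\xi+\xi'}-e_\xi-e_{\xi'}+1,\qquad e_\xi(t):=e^{i\xi t}/\hat f(\xi).$$
Let $\mathcal U$ be the real span of the real and imaginary parts of these centered functions.

Suppose that a centered $G\in L^2(f)$ is orthogonal to $\mathcal U$. The function $\Gamma(\xi):=\mathrm E[Ge_\xi]$ is continuous on $O$. By density and continuity,
$$\Gamma(\xi+\xi')=\Gamma(\xi)+\Gamma(\xi')\qquad\text{whenever }\xi,\ \xi',\ \xi+\xi'\in O .$$
Hence $\Gamma(\xi)=ic\xi$ on some interval $(-s,s)$. It follows that $\Gamma(\xi)-ic\xi$ takes the same value at any two points of $O$ less than $s$ apart. As $O$ is dense, this function vanishes on $O$.

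Since $\mathrm E[\varphi e_\xi]=i\xi$, the Fourier transforms of $Gf$ and $c\varphi f$ agree on $O$, hence everywhere. Thus $G=c\varphi$, and the closure of $\mathcal U$ contains $\chi_0-\varphi/\mathcal I$.

Given $\delta>0$, we can therefore subtract finitely many invariant statistics from $T^0$ to obtain a $w$-equivariant estimator
$$T^\delta=\sum_iw_i\chi(\varepsilon_i)+o(1),\qquad\mathrm E\chi=0,\qquad\|\chi-\varphi/\mathcal I\|_{L^2(f)}\le\delta.\tag{10}$$
The Pitman estimator has no larger mean square error. Since $\delta$ is arbitrary, (9) and Proposition 2.1 give the stated bound.

For a unit vector $w\in V$ we have $w_i^2\le h_i$, so $\max_iw_i^4\le h(w)$. Lindeberg's theorem applied to $\Delta_w$ gives asymptotic normality.

(ii) There is a smooth compactly supported $G_0$ with
$$c_1:=\mathrm E[G_0\varphi^2-G_0'\varphi-\mathcal IG_0]\ne0.$$
Otherwise $f''=f'^2/f-\mathcal If$ in the sense of distributions. Then $(\log f)''=-\mathcal I$ on each component of $\{f>0\}$, and continuity would force $f$ to be Gaussian.

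Put $G:=G_0-\mathrm EG_0$ and
$$W:=\sum_iw_i\big(G(\varepsilon_i)\Delta_{H\mathbf e_i}-h_iG'(\varepsilon_i)\big)=\sum_iw_ih_i(G\varphi-G')(\varepsilon_i)+\sum_{i\ne j}w_iH_{ij}G(\varepsilon_i)\varphi(\varepsilon_j).$$
The functions $G$, $\varphi$ and $G\varphi-G'$ are centered, and $\sum_jH_{ij}^2=h_i$. Hence $\mathrm EW^2\le Ch(w)$ and $\mathrm E[\Delta_wW]=c_1h(w)$. For square integrable $T$, (8) gives $\mathrm E[TW]=0$. By Cauchy–Schwarz,
$$c_1^2h(w)^2/\mathcal I^2\le Ch(w)\,\mathrm E(T-\mathcal I^{-1}\Delta_w)^2 ,$$
and (9) completes the proof. $\square$

**Proof of Proposition 2.3.** Let $t_0$ be the mode. Unimodality gives
$$\int\min(f(x),f(x-t))\,dx\ge\mathrm P(|\varepsilon_1-t_0|>t),\qquad t>0.$$
If $T(x+t\mathbf 1)=T(x)+t$, then
$$\mathrm P(|T(\varepsilon)|\ge t/2)\ge\mathrm P(T(\varepsilon)\ge t/2)+\mathrm P(T(\varepsilon+t\mathbf 1)<t/2)\ge\mathrm P(|\varepsilon_1-t_0|>t)^n .$$
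Finite variance thus implies $\mathrm P(|\varepsilon_1|>t)=O(t^{-2/n})$. Stable laws with $\alpha<2$ are unimodal with tails of exact order $t^{-\alpha}$, so for them it implies $n\alpha>2$. $\square$

For Proposition 3.1, we first reparametrize the stable family. Let $\pi$ be the Lévy measure corresponding to $\theta$. Define $u=(u_1,u_2,u_3)$ by $u_1(t):=|e^{it}-1|^2$ and $u_2(t)+iu_3(t):=(e^{it}-1)^2$. Put
$$\vartheta:=\int u\,d\pi=\gamma^\alpha\Big(2,\ 2-2^\alpha,\ b\,(2^\alpha-2)\tan\frac{\pi\alpha}2\Big).$$
The coefficient of $b$ extends smoothly through $\alpha=1$ and has no zero in $(0,2)$. So $\theta\mapsto\vartheta$ is a diffeomorphism onto an open cone, and $\pi=\pi_\vartheta$ is homogeneous of degree one in $\vartheta$.

Let $\mathcal C:=\{t\vartheta(\theta):\theta\in\Theta_0,\ 0\le t\le1\}$. Smooth maps on the cone that are homogeneous of degree one are Lipschitz on $\mathcal C$. Let $f_\vartheta$ be the law with characteristic exponent
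$$\Psi_\vartheta(\xi):=\int\big(e^{i\xi t}-1-i\xi t1_{|t|\le1}\big)\,\pi_\vartheta(dt).$$
Fix $r\le1/2$ with $2r<\alpha$ on $\Theta_0$, and put $\omega_0(t):=(1+|t|)^{-1-2r}$.

**Lemma 5.6 (misspecified deconvolution).** *For each $\Sigma$ there are a multiple $\omega$ of $\omega_0$ and $\Sigma$-inverses $k_\vartheta$ of $f_\vartheta$, $\vartheta\in\mathcal C$, such that $\vartheta\mapsto k_\vartheta$ is Lipschitz in $L^1$ and Lemma 5.2 applies with this $\omega$ for every $\vartheta$. Moreover, for $R\in\mathcal B(\Sigma)$ and $\vartheta,\vartheta'\in\mathcal C$ with $s:=|\vartheta-\vartheta'|$, the associated operators satisfy*
$$|\mathrm E_\vartheta\mathcal D_{\vartheta'}R|\le e^{ns^2/2}\|R\|_\omega,\qquad\operatorname{Var}_\vartheta\mathcal D_{\vartheta'}R\le2|\vartheta|\,e^{2ns^2}\|R\|_\omega^2 .$$

**Proof.** Since $\omega_0*\omega_0\le C\omega_0$, the functions bounded by a multiple of $\omega_0$ form a Banach algebra under convolution. Choose $\tau$ so that $\hat\kappa_{2\tau}=1$ near $2\Sigma$, and put
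$$a_\vartheta(y):=\int\big(\kappa_\tau(y-t)-\kappa_\tau(y)+t\kappa_\tau'(y)1_{|t|\le1}\big)\,\pi_\vartheta(dt).$$
Its transform is $\hat\kappa_\tau\Psi_\vartheta$. The density of $\pi_\vartheta$ is $c_\pm|t|^{-1-\alpha}$, with $\alpha$ in a compact subset of $(2r,2)$. Hence $\vartheta\mapsto a_\vartheta$ is Lipschitz from $\mathcal C$ into the algebra.

Set $k_\vartheta:=\kappa_{2\tau}*\exp(-a_\vartheta)$, using the convolution exponential. Then $f_\vartheta*k_{\vartheta'}=\kappa_{2\tau}*\exp(a_\vartheta-a_{\vartheta'})$.

We also have $f_\vartheta*\omega_0\le C\omega_0$. Indeed, the part of $f_\vartheta$ made of jumps of size at most one has bounded second moment, and the remaining Lévy density is at most $C\omega_0$. This proves the first assertions for every sufficiently large multiple $\omega$ of $\omega_0$.

For a function $G\in\mathcal B(2\Sigma)$ of one variable, it also follows that
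$$|\mathrm E_\vartheta\mathcal D_{\vartheta'}G(\varepsilon_1)-G(0)|\le Cs\int|G|\,\omega_0.\tag{11}$$
Consider the closed subspace of $L^2(\omega_0)$ consisting of those $G\in\mathcal B(\Sigma)$ with $G(0)=0$. For such $G$, the function $G_1:=\mathcal D_{\vartheta'}G$ is in $\mathcal B(\Sigma)$, and
$$|G_1(0)|+\|G_1\|_{L^2(\omega_0)}\le C\|G\|_{L^2(\omega_0)}.$$
Apply (11), with $0$ in place of $\vartheta'$, to $|G_1-G_1(0)|^2$. Since $\mathcal D_0$ is the identity on $\mathcal B(2\Sigma)$, this gives $\operatorname{Var}_\vartheta G_1\le C|\vartheta|\int|G|^2\omega_0$.

Enlarge $\omega$ and give the subspace the $L^2(\omega)$ norm. The mean of $\mathcal D_{\vartheta'}G(\varepsilon_1)$ is then a functional of norm at most $s$. Its centered part is an operator of squared norm at most $\varrho:=\min(|\vartheta|,1/4)$.

If $\|R\|_\omega<\infty$, each $R_S$ lies in a tensor power of this subspace. The Hoeffding component of $\mathcal D_{\vartheta'}R(\varepsilon)$ indexed by $S$ therefore has norm at most
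$$\varrho^{|S|/2}\sum_{J\cap S=\emptyset}s^{|J|}\|R_{S\cup J}\|_\omega .$$
For $S=\emptyset$, Cauchy–Schwarz gives the bound on the mean. For $S\ne\emptyset$, use Cauchy–Schwarz with weights $2^{-|J|}$ and sum over $S$:
$$\operatorname{Var}_\vartheta\mathcal D_{\vartheta'}R\le(1+2s^2)^n\sum_J\big[(\tfrac12+\varrho)^{|J|}-2^{-|J|}\big]\|R_J\|_\omega^2 .$$
The bracket is at most $\varrho|J|(3/4)^{|J|-1}\le2\varrho$. $\square$

**Proof of Proposition 3.1.** Take $h_1\le h_0(r/2)$. Since $\mathbf 1\in V$, we may assume that the errors have law $f_\vartheta$.

(i) Apply Lemma 5.5 with $w=n^{-1/2}\mathbf 1$, $\sigma=1$, and $(\xi,\xi')=(1,-1)$ and $(1,1)$. Use the measure $\omega$ that Lemma 5.6 provides for $[-4,4]$. This gives an invariant $\mathbb R^3$-valued function
$$F=n^{-1/2}\sum_iu(x_i)+R,\qquad\|R\|_\omega\le C\sqrt h .$$

Up to location, the errors of $2^{-j}Y$ have parameter $\vartheta_j:=2^{-\alpha j}\vartheta$. For $\vartheta'\in\mathcal C$, define
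$$W_j(\vartheta'):=\sqrt n(\vartheta'-\vartheta_j)+\mathcal D_{\vartheta'}F(2^{-j}Y).$$
Under $f_{\vartheta_j}$, the mean of $\mathcal D_{\vartheta'}e^{i\xi\cdot}$ is $\exp(\Psi_{\vartheta_j}(\xi)-\Psi_{\vartheta'}(\xi))$ for $|\xi|\le2$. The mean of $\mathcal D_{\vartheta'}u$ is consequently $\vartheta_j-\vartheta'+O(|\vartheta_j-\vartheta'|^2)$. By Lemma 5.6, whenever $\sqrt n|\vartheta'-\vartheta_j|\le B$,
$$|\mathrm EW_j(\vartheta')|\le C_B(n^{-1/2}+\sqrt h),\qquad\mathrm E|W_j(\vartheta')-\mathrm EW_j(\vartheta')|^2\le C_B2^{-\alpha j}.\tag{12}$$

Choose a maximal $n^{-1/2}$-separated subset of $\mathcal C$ containing $0$, and write $[\,\cdot\,]$ for a nearest point of this grid. The map $\mathcal S(\vartheta'):=2^{\alpha(\vartheta')}\vartheta'$, with $\mathcal S(0):=0$, is Lipschitz on $\mathcal C$ and sends $\vartheta_j$ to $\vartheta_{j-1}$. Set $\hat\vartheta_n:=0$ and
$$\hat\vartheta_{j-1}:=\Big[\mathcal S\Big(\big[\hat\vartheta_j+n^{-1/2}\mathcal D_{\hat\vartheta_j}F(2^{-j}Y)\big]\Big)\Big],\qquad j=n,\dots,1 .$$
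Let $\hat\theta$ correspond to $\hat\vartheta_0$, with any fixed value in $\Theta_0$ if $\hat\vartheta_0=0$.

Rounding at most doubles the distance to a point of $\mathcal C$ and adds $n^{-1/2}$. The normalized errors $D_j:=\sqrt n|\hat\vartheta_j-\vartheta_j|$ therefore satisfy
$$D_{j-1}\le C_2\big(1+|W_j(\hat\vartheta_j)|\big).\tag{13}$$

Put $B:=2C_2$, and decrease $h_1$ so that $C_B\sqrt{h_1}\le1/4$. For large $n$ we have $D_n\le B$. Only boundedly many grid points lie within $Bn^{-1/2}$ of $\vartheta_j$. By (12), (13) and Chebyshev's inequality,
$$\mathrm P(D_j\le B,\ D_{j-1}>B)\le C2^{-\alpha j}.$$
Summing over $j>j_0$ gives $\mathrm P(D_{j_0}>B)\le C2^{-\alpha j_0}$.

For fixed $j_0$, the remaining $j_0$ stages preserve boundedness in probability, by (13) and by (12) with arbitrary $B$. Since $j_0$ is arbitrary, $D_0=O_{\rm P}(1)$. This proves (i).

(ii) We use the following published fact. In its continuous parametrization, the stable family is differentiable in quadratic mean on the interior of the parameter space, with continuous Fisher information (Matsui 2021, Section 3). Our location convention differs from that one by a smooth function of $\theta$.

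By (i) and the discreteness of $\hat\vartheta_0$, it suffices to treat the Pitman estimator $T^{(n)}$ at a deterministic sequence $\vartheta^{(n)}=\vartheta+O(n^{-1/2})$ in $\mathcal C$. The product laws at $\vartheta^{(n)}$ and $\vartheta$ are mutually contiguous.

Construct (10) at $\vartheta$, using the measures and inverses of Lemma 5.6. Then deconvolve the same finitely many functions at $\vartheta^{(n)}$. Under $\vartheta^{(n)}$, this gives a $w$-equivariant estimator
$$T^{\delta,n}=\sum_iw_i\chi^{(n)}(\varepsilon_i)+o(1),$$
where $\chi^{(n)}$ is centered and converges uniformly to the bounded continuous function $\chi$.

By orthogonality of the Pitman estimator to invariants, and by (9), we have under $\vartheta^{(n)}$
$$\mathrm E(T^{\delta,n}-T^{(n)})^2=\mathrm E(T^{\delta,n})^2-\mathrm E(T^{(n)})^2\le(\mathcal I^{-1/2}+\delta)^2-\mathcal I^{-1}+o(1).$$
Because $w'\mathbf 1=0$, replacing $\chi^{(n)}$ by $\chi$ changes the weighted sum by $o(1)$ in $L^2$.

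Let $\delta=\delta_n\to0$ sufficiently slowly. Then $T^{(n)}(\varepsilon)-\sum_iw_i\chi(\varepsilon_i)\to0$ in probability under $\vartheta^{(n)}$, and hence under $\vartheta$ by contiguity. Under $\vartheta$, this weighted sum is within $\delta_n$ of $\mathcal I^{-1}\Delta_w$ in $L^2$. The expansion follows. Lindeberg's theorem and the continuity of $\mathcal I(\theta)$ give the normal limit. $\square$

## References

Bassett, G. and R. Koenker, 1978, Asymptotic theory of least absolute error regression. Journal of the American Statistical Association 73, 618–622.

Donoho, D. and A. Montanari, 2016, High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probability Theory and Related Fields 166, 935–969.

d'Orsi, T., G. Novikov and D. Steurer, 2021, Consistent regression when oblivious outliers overwhelm. International Conference on Machine Learning. arXiv:2009.14774.

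DuMouchel, W. H., 1973, On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. Annals of Statistics 1, 948–957.

Hallin, M., Y. Swan, T. Verdebout and D. Veredas, 2013, One-step R-estimation in linear models with stable errors. Journal of Econometrics 172, 195–204. arXiv:1210.5073.

Holden, H., B. Øksendal, J. Ubøe and T. Zhang, 1996, Stochastic Partial Differential Equations. Birkhäuser, Boston.

Huber, P. J., 1973, Robust regression: asymptotics, conjectures and Monte Carlo. Annals of Statistics 1, 799–821.

Ibragimov, I. A. and R. Z. Has'minskii, 1981, Statistical Estimation: Asymptotic Theory. Springer, New York.

Kawamo, E. and H. Masuda, 2024, On estimation of skewed stable linear regression. arXiv:2404.10448.

Kearns, M. and L. Saul, 1998, Large deviation methods for approximate probabilistic inference. Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence.

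Kotlarski, I., 1967, On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics 20, 69–76.

Kuo, F. Y., I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski, 2010, On decompositions of multivariate functions. Mathematics of Computation 79, 953–966.

Lei, L., P. J. Bickel and N. El Karoui, 2018, Asymptotics for high dimensional regression M-estimates: fixed design results. Probability Theory and Related Fields 172, 983–1079.

Mammen, E., 1989, Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Annals of Statistics 17, 382–400.

Matsui, M., 2021, Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. Communications in Statistics, Theory and Methods 50. arXiv:1901.09303.

Pitman, E. J. G., 1939, The estimation of the location and scale parameters of a continuous population of any given form. Biometrika 30, 391–421.

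Portnoy, S., 1985, Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. Annals of Statistics 13, 1403–1417.

Press, S. J., 1972, Estimation in univariate and multivariate stable distributions. Journal of the American Statistical Association 67, 842–846.

Rousseeuw, P. J., 1984, Least median of squares regression. Journal of the American Statistical Association 79, 871–880.

Stone, C. J., 1974, Asymptotic properties of estimators of a location parameter. Annals of Statistics 2, 1127–1137.

Tajdini, A., J. C. H. Lee, J. Scarlett and K. Jamieson, 2026, Optimal linear regression without a variance. arXiv:2611.27983.

Yohai, V. J. and R. A. Maronna, 1979, Asymptotic behavior of M-estimators for the linear model. Annals of Statistics 7, 258–268.
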